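# The Price of Convexity in Change-Point Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that count jumps, such as SMUCE, can find the number of change-points of a step function and have nearly parametric squared error at the same time. We prove that no convex penalty can do both, and we determine the rate that is lost.

Consider Gaussian observations, segments of length of order $L$, and jumps at least as large as the noise. If a convex penalized least squares estimator reports at most $\rho$ false jumps per change-point, then its mean squared error is at least of order $L^{-2k/(2k+1)}$, where $k=\lfloor\rho/2\rfloor$. For large jumps of comparable size we construct convex penalties that attain each of these rates up to a logarithm. In particular, no convex penalty is consistent both for the signal and for its number of change-points. Every convex penalty with the minimax rate reports at least of order $\log L$ false jumps per change-point.

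We also determine, up to a logarithm, how much nonconvexity removes the obstruction. Finally, we show that a trade-off of the same kind holds in exponential families, simultaneously along the whole regularization path.

## 1. Introduction

Suppose that we observe
$$Y_i=\mu_i+Z_i,\qquad i=1,\dots,n, \tag{1}$$
where the $Z_i$ are independent standard normal variables and $\mu$ is piecewise constant with an unknown number $K$ of change-points. An estimator of $\mu$ should

(i) report few jumps that are not present in $\mu$, and

(ii) be close to $\mu$ in squared error.

The estimator SMUCE of Frick, Munk and Sieling (2014) pursues both goals by minimizing the number of jumps under a multiscale constraint. This problem is not convex. The common alternative is
$$\hat\mu=\operatorname*{argmin}_{g\in\mathbb R^n}\Big\{\tfrac12\|Y-g\|^2+R(g)\Big\} \tag{2}$$
with a convex penalty $R$, for instance total variation or the fused lasso.

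Frick, Munk and Sieling found that the fused lasso could be tuned for one goal only at the expense of the other. In their Table 1 (noise level $0.2$, no trend), tuning for squared error overestimated $K$ in every run. Tuning for the count gave about 75 times the squared error of SMUCE. Their Section 6.3 offers the failure of restricted isometry conditions as a rough explanation.

This leaves open whether a better convex surrogate for the number of jumps exists. We show that none does. The penalty in our lower bounds is arbitrary. It need not be separable, symmetric, homogeneous or computable, and it may depend on $K$, on all levels of the signal and on the approximate locations of the jumps.

### 1.1. False jumps and squared error

Let $L$ be the minimal segment length, and allow $\rho$ false jumps per change-point. For large jumps of comparable size, the smallest mean squared error that a convex penalty can achieve is given below, up to a factor $\log n$ (Corollary 2.5).

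| False jumps per change-point | Mean squared error |
|---|---|
| $\rho<2$ | $1$ |
| $2\le\rho<4$ | $L^{-2/3}$ |
| $4\le\rho<6$ | $L^{-4/5}$ |
| $2k\le\rho<2k+2$ | $L^{-2k/(2k+1)}$ |

On the same signals SMUCE has no false jump and has mean squared error $O(L^{-1}\log n)$. Thus a convex fit with the correct number of jumps has an error at least of the order of that of the raw data. Any bounded number of false jumps still costs a power of $L$.

The reason is as follows. A convex criterion can move a small fraction of a jump by $h$ positions, and the noise rewards this move by a random amount of order $\sqrt h$. The fit must therefore carry an error at every scale $h$, on both sides of each jump (Lemma S.1). One constant piece of moderate norm can supply this error only over a limited band of scales.

### 1.2. Nonconvexity and tuning

A little nonconvexity does not help. For jumps of size $\Delta$, the penalty needs negative curvature of order $1/\Delta$. For large jumps this is also sufficient, up to a factor $\sqrt{\log n}$ (Theorem 2.6).

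Data-driven tuning does not remove the conflict either. In exponential families, a trade-off of the same kind holds for all points of the regularization path at once (Theorem 4.1).

### 1.3. Literature and connections to earlier work

Jump-penalized least squares is analysed by Boysen et al. (2009). Verzelen et al. (2023) give optimal rates for detection and localization. The minimax squared error over signals with $K\ge2$ jumps is of order $K\log(en/K)$ (Gao, Han and Zhang, 2020).

The closest negative results concern total variation. Rojas and Wahlberg (2014) and Qian and Jia (2016) study its failure to recover the jump pattern when consecutive jumps have the same sign. Fan and Guan (2018) show that its worst-case squared error is at least of order $\sqrt{Kn}/\log^5n$. They also bound its number of jumps from below for a constant signal and a small tuning parameter. Under a minimum length condition it does attain the minimax rate (Guntuboyina et al., 2020), and its superfluous jumps can be filtered out afterwards (Lin et al., 2017). These arguments use the form of the penalty.

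In sparse regression, the tension between selection and estimation is well known for the lasso (Fan and Li, 2001; Leng, Lin and Wahba, 2006; Su, Bogdan and Candès, 2017). Zhang, Wainwright and Jordan (2017) prove slow prediction rates for coordinate-separable penalties on a specially constructed design. Bellec (2018a) gives lower bounds for seminorm penalties through quantities that depend on the penalty. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) bound the limiting risk of broad classes of convex penalties under random designs. We know of no earlier result that relates false jumps to squared error for all convex penalties.

The conflict studied here differs from that of Yang (2005), which affects all procedures and comes from signals near the detection limit. Ours concerns signals far above that limit. Our main tool is the cyclic monotonicity of subdifferentials (Rockafellar, 1966). The construction of a convex function as a supremum of prescribed affine functions goes back to the same work.

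## 2. Theory

This section states the results for model (1). All proofs are in the supplement.

### 2.1. Notation and model

We write $(s,t]=\{s+1,\dots,t\}$ and use $\|\cdot\|$ for the Euclidean norm. For $g\in\mathbb R^n$ let
$$J(g)=\{t: g_{t+1}\ne g_t\},\qquad F(g)=|J(g)\setminus J(\mu)|.$$
Thus $K=|J(\mu)|$, and $F(g)\le |J(g)|$ is the number of false jumps. The letters $c,C$ denote positive constants that may change from line to line.

A *convex penalty* is a nonrandom, lower semicontinuous convex function $R:\mathbb R^n\to(-\infty,\infty]$ that is not identically infinite. Tuning parameters are absorbed in $R$. Least squares over a closed convex set is a special case of (2).

No lower bound can hold at a single signal, because $R$ could force $\hat\mu=\mu$. We therefore make the locations uncertain and fix everything else.

**The jitter model.** Let $L\ge1$ be an integer. Fix any step function $\mu^0$ with $K\ge1$ change-points, segments of length at least $3L$, and jumps of absolute size at least $\Delta>0$. Obtain $\mu$ by moving each change-point to the right by an amount that is uniform on $\{0,\dots,L-1\}$, keeping the levels. These amounts are independent of each other and of $Z$. Put
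$$h_0=\lceil 4/\Delta^2\rceil,\qquad \Lambda=L/h_0,$$
and assume $\Lambda\ge1$. Then $\Lambda$ is of order $L\min(\Delta^2,1)$, and $\Lambda=L$ if $\Delta\ge2$. The penalty may depend on $\mu^0$ and $L$.

### 2.2. Lower bounds for all convex penalties

**Theorem 2.1 (False jumps versus squared error).** *Let $\rho\ge0$ and $k=\lfloor\rho/2\rfloor$. There is a constant $C_\rho$ such that, in the jitter model, for every convex penalty and every $\delta>0$,*
$$\mathbf P\Big(F(\hat\mu)\le\rho K,\ \ \|\hat\mu-\mu\|^2\le\delta K\Lambda^{1/(2k+1)}\Big)\le C_\rho\big(\delta^{1/4}+\Lambda^{-1/(4k+2)}\big). \tag{3}$$
*The bound remains true if the first condition is weakened to: $F(g)\le\rho K$ for some $g$ with $\|g-\hat\mu\|^2\le\delta K$.*

The last sentence shows that the false jumps cannot be removed by a negligible change of the fit. The case $k=0$ has the following consequence in the classical asymptotic setting.

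**Corollary 2.2 (No joint consistency).** *Fix $K\ge1$ and $K+1$ levels, with consecutive levels distinct. For $0<s_1<\dots<s_K<1$, let $\mu$ have these levels and change-points $\lfloor ns_j\rfloor$. For every sequence of convex penalties and Lebesgue almost every $s$, at least one of the following statements fails:*
$$\mathbf P\big(|J(\hat\mu)|=K\big)\to1,\qquad n^{-1}\|\hat\mu-\mu\|^2\to0\ \text{ in probability}.$$

The next result describes the other end of the trade-off.

**Theorem 2.3 (Product inequality).** *In the jitter model, for every convex penalty and every $\delta>0$,*
$$\mathbf P\Big(\big(K+F(\hat\mu)\big)\,\|\hat\mu-\mu\|^2<\delta\,(K\log\Lambda)^2\Big)\le C\big(\delta^{1/4}+\Lambda^{-1/4}\big).$$

Hence a squared error of the minimax order $K\log\Lambda$ forces at least of order $K\log\Lambda$ false jumps. The proportion of false jumps among those reported then tends to one as $\Lambda\to\infty$.

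For $\Delta\ge2$ and $n\asymp KL$, Theorem 2.3 is sharp up to the constant. Indeed, for nondecreasing $\mu$, isotonic regression has expected squared error and expected number of pieces at most $(K+1)\log(en/(K+1))$. This follows from the degrees of freedom formula of Meyer and Woodroofe (2000) and the tangent cone bound of Bellec (2018b).

### 2.3. Matching upper bounds

Let $\mathcal S(L,\Delta,A)$ be the class of step functions with segments of length at least $L$, jumps of absolute size at least $\Delta$, and $\|\mu\|_\infty\le A$. Put $\kappa=\sqrt{6\log n}$. The constants below are not optimized.

**Theorem 2.4 (Attainability).** *Let $k\ge0$ and $a\ge2$ be integers with $a^{2k}\le L/8$, and let $\Delta\ge416\kappa$. There is a convex penalty, depending only on $n,L,\Delta,k,a$, with the following property. For every $A$ and every $\mu\in\mathcal S(L,\Delta,A)$, with probability at least $1-2/n$,*
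$$J(\mu)\subseteq J(\hat\mu),\qquad F(\hat\mu)\le2kK,\qquad \frac{\|\hat\mu-\mu\|^2}{n}\le C(k+1)\kappa^2\Big(\frac aL+\frac{A^2}{\Delta^2a^{2k}}\Big).$$

Let $r_\rho$ be the infimum of all $r$ for which some convex penalty satisfies
$$\mathbf P\big(F(\hat\mu)\le\rho K,\ n^{-1}\|\hat\mu-\mu\|^2\le r\big)\ge\tfrac12\quad\text{for all }\mu\in\mathcal S(L,\Delta,A).$$

**Corollary 2.5 (The rate).** *Let $k=\lfloor\rho/2\rfloor$, $A\ge\Delta\ge416\kappa$ and $L_\rho\le L\le n/6$, where $L_\rho$ depends only on $\rho$. Then*
$$c_\rho\,L^{-2k/(2k+1)}\le r_\rho\le C_\rho\,(A/\Delta)^2\,L^{-2k/(2k+1)}\log n.$$

For comparison, consider SMUCE with all scales and threshold $q$, and put $q'=q+\sqrt{2\log(en)}$. Suppose that $\mu$ satisfies the multiscale constraint and that $\Delta>4q'$. The constraints on single observations force every feasible function to jump at all points of $J(\mu)$. By minimality, SMUCE has no other jump. The constraints on the true segments then bound its mean squared error by $4q'^2/L$.

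### 2.4. The amount of nonconvexity that is needed

For $0\le\zeta<1$, call $R$ *$\zeta$-semiconvex* if $R+\frac\zeta2\|\cdot\|^2$ is a convex penalty. The minimizer in (2) is then still unique.

**Theorem 2.6.**

*(i) In the jitter model, suppose that all jumps have absolute size $\Delta\ge2$. For every $\zeta$-semiconvex penalty and every $\delta>0$,*
$$\mathbf P\big(|J(\hat\mu)|=K,\ \|\hat\mu-\mu\|^2\le\delta KL\big)\le C\big(\delta^{1/4}+L^{-1/2}+\sqrt{\zeta\Delta}\big).$$

*(ii) Let $L\ge8$, $\Delta\ge416\kappa$ and $\zeta=160\kappa/\Delta$. There is a $\zeta$-semiconvex penalty such that, for every $\mu\in\mathcal S(L,\Delta,\infty)$, with probability at least $1-2/n$, the estimator $\hat\mu$ is the least squares fit on the true segments.*

## 3. Construction of the penalty

Fix the parameters of Theorem 2.4. We first prescribe a bias that dominates the noise at all scales up to $H=a^{2k}$. A small ridge term will handle the larger scales. Put
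$$\ell_0=0,\qquad \ell_j=a^{2j-1}\ \ (1\le j\le k),\qquad \phi(x)=4\kappa\sum_{j=1}^ka^{1-j}\min(x,\ell_j),\qquad D=\phi(\infty).$$
The function $\phi$ is concave and nondecreasing. For $a^{2j-2}\le x\le a^{2j}$, the $j$th summand is at least $\sqrt x$. Hence
$$\phi(x)\ge4\kappa\sqrt x\qquad\text{for all integers }0\le x<H. \tag{4}$$

A *configuration* is a possibly empty set of *centres* $\tau\in\{L,\dots,n-L\}$ at mutual distance at least $L$, with signs $s_\tau\in\{-1,1\}$. The *satellites* of $\tau$ are the points $\tau\pm\ell_j$, $1\le j\le k$. A centre together with its satellites is a *cluster*. The points of all clusters cut $(0,n]$ into intervals, which we call *cells*. Define
$$B(t)=\sum_\tau s_\tau\big(D-\phi(|t-\tau|)\big),\qquad b_i=B(i-1)-B(i).$$
Then $B(0)=B(n)=0$, and $b$ is constant on cells.

A triple $(p,b,w)$ is *admissible* if, for some configuration:

- $b$ is the vector just defined;
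- $p$ is constant on cells, $s_\tau(p_{\tau+1}-p_\tau)\ge\Delta/4$ at each centre $\tau$, and the absolute jumps of $p$ at the satellites of $\tau$ sum to at most $\Delta/16$;
- $w$ sums to zero on each cell, and $|\sum_{i\in I}w_i|\le\kappa\sqrt{|I|}$ for all intervals $I$.

Let $\zeta=160\kappa\sqrt{2k+1}/(\Delta a^k)$, which is less than $1$. Taking the supremum over admissible triples, define
$$R_0(g)=\sup\Big\{\langle w+b,g\rangle-\frac\zeta2\|g-p\|^2\Big\},\qquad R(g)=R_0(g)+\frac\zeta2\|g\|^2. \tag{5}$$
The function $R$ is finite because the vectors $w+b$ are bounded. It is convex because it is the supremum of the affine functions $g\mapsto\langle w+b+\zeta p,g\rangle-\frac\zeta2\|p\|^2$.

**Lemma 3.1.** *Every admissible triple $(p,b,w)$ attains the supremum in (5) at $g=p$. Consequently $w+b+\zeta p\in\partial R(p)$, and the estimator (2) maps the data $(1+\zeta)p+b+w$ to $p$.*

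## 4. On the choice of the tuning parameter

The right-hand side of (3) is polynomially small when $\delta$ is a negative power of $\Lambda$. By a union bound, the exponent in Theorem 2.1 is therefore unchanged if an oracle who knows $\mu$ and $Y$ chooses among $\Lambda^{o(1)}$ convex penalties. We now allow the whole regularization path, and we pass to exponential families.

Let the $Y_i$ be independent with densities $\exp(\vartheta_iy-\psi(\vartheta_i))$ from a regular, minimal one-parameter family. Let $\Theta_0$ be a closed interval in the natural parameter space with $V=\sup_{\Theta_0}\psi''<\infty$. For Gaussian means and for Bernoulli data one may take $\Theta_0=\mathbb R$.

The *path* of a convex penalty $R$ is the set of all $g\in\Theta_0^n$ with $R(g)<\infty$ that maximize the likelihood over $\{g'\in\Theta_0^n:R(g')\le R(g)\}$. It contains the penalized maximum likelihood estimators for all penalties $\lambda R$, $\lambda>0$, and the constrained ones for all level sets of $R$.

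**Theorem 4.1 (The whole path).** *Fix distinct $\theta_0,\theta_1\in\Theta_0$. Let $\tau$ be uniform on $\{1,\dots,n-1\}$, and let $\vartheta_i=\theta_0$ for $i\le\tau$ and $\vartheta_i=\theta_1$ for $i>\tau$. There is a constant $c>0$, not depending on $n$ or $R$, such that the following holds with probability tending to one, uniformly over convex penalties. Every $g$ on the path satisfies*
$$N\log\Big(1+\frac{\|g-\vartheta\|}{\sqrt N}\Big)\ge c\log n,\qquad N=|J(g)|+2. \tag{6}$$

Thus every point of the path with at most $m$ jumps has $\|g-\vartheta\|\ge n^{c/(m+2)}-1$. Every point with squared error $O(\log n)$ has at least of order $\log n$ jumps. This applies to cross-validation, information criteria and oracle tuning alike.

## 5. Discussion

### 5.1. Consequences for linear models

Write $\mu=X\beta$ with $X_{ij}=\mathbf 1\{i\ge j\}$. Since $X$ is invertible, convex penalties on $\beta$ and on $\mu$ are the same thing, and false jumps are falsely selected variables. For this design, every convex penalty that selects the correct variables loses a polynomial factor in prediction error. The gap is not computational, since SMUCE is computed by dynamic programming in polynomial time.

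### 5.2. Limitations and open questions

The lower bounds concern the minimizer itself. Thresholding, refitting and data-dependent reweighting are not covered. Our results show that some step of this kind is needed if a convex penalized fit is to meet both goals. Programs that minimize a convex function under a multiscale constraint, in place of a likelihood constraint, are not covered either.

The bounds in Corollary 2.5 differ by the factor $(A/\Delta)^2\log n$. The upper bound requires jumps of order $\sqrt{\log n}$, and the penalty (5) is not meant for practical use. We have not determined the best constant in (6), so the exact exponent under unrestricted tuning remains open.

## References

Bellec, P. C. (2018a). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C. (2018b). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.

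Boysen, L., Kempe, A., Liebscher, V., Munk, A. and Wittich, O. (2009). Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Statist.* 37.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.

Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.* 46.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. B* 76. Section and table numbers refer to arXiv:1301.7212.

Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. *Ann. Statist.* 48.

Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. *Ann. Statist.* 48.

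Leng, C., Lin, Y. and Wahba, G. (2006). A note on the lasso and related procedures in model selection. *Statist. Sinica* 16.

Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. *Adv. Neural Inf. Process. Syst.* 30.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

Qian, J. and Jia, J. (2016). On stepwise pattern recovery of the fused Lasso. *Comput. Statist. Data Anal.* 94.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17.

Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.

Su, W., Bogdan, M. and Candès, E. (2017). False discoveries occur early on the Lasso path. *Ann. Statist.* 45.

Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

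Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.

## Supplement: Proofs

### S.1. An error at every scale

We work in the jitter model. The *sides* of the $j$th change-point $\tau_j$ are
$$W_j^-=(\tau_j-L,\tau_j],\qquad W_j^+=(\tau_j,\tau_j+L].$$
The $2K$ sides are disjoint, and $\mu$ is constant on each. For $x\in\mathbb R^n$, let $\|x\|_j$ be the Euclidean norm of $x$ on $W_j^-\cup W_j^+$. For an integer $1\le h\le L$, put
$$\omega_j^\pm(x,h)=h^{-1/2}\max\Big\{\sum_{i\in I}|x_i|:\ I\subseteq W_j^\pm\text{ an interval of length }h\Big\}.$$
This is a seminorm in $x$, and it is at most $\|x\|_j$.

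**Lemma S.1.** *Let $R$ be $\zeta$-semiconvex with $0\le\zeta\le1/4$, and let $e=\hat\mu-\mu$. Let $\beta$ be the absolute size of the $j$th jump. For either side, every integer $h_0\le h\le L$ and every $\varepsilon>0$,*
$$\mathbf P\big(\omega_j^\pm(e,h)\le\varepsilon,\ \ \|e\|_j^2\le\varepsilon^2L/h\big)\le5\big(\varepsilon+h/L+\zeta\beta\sqrt h\big)^{1/2}. \tag{7}$$

*Proof.* Condition on the other change-points. Reversing time and changing sign preserve the class of penalties and the law of the noise. So we may assume that the side is the left one and that the jump is upward.

Let $T$ be the set of the $L$ possible positions of $\tau_j$, and let $\mu^t$ be the signal with $\tau_j=t$. For $t'<t$ we have $\mu^{t'}-\mu^t=\beta\mathbf 1_{(t',t]}$. Let $A_t$ be the set of noise vectors for which the event in (7) occurs when $\tau_j=t$. Put $v^t=h^{-1/2}\mathbf 1_{(t-h,t]}$, a unit vector.

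We claim that for every $z\in\mathbb R^n$, the set $S=\{t\in T:z+v^t\in A_t\}$ satisfies
$$|S|\le2h+6\varepsilon L+4\zeta\beta\sqrt h\,L. \tag{8}$$

Assume that $S$ is not empty. Let $t_0=\max S$, and let $t_{i+1}$ be the largest element of $S$ that is at most $t_i-h$, as long as there is one. This gives $t_0>\dots>t_N$ with $|S|\le(N+1)h$. We read indices modulo $N+1$.

Let $g_i$ be the fit for the data $\mu^{t_i}+z+v^{t_i}$, and define the vectors
$$e_i=g_i-\mu^{t_i},\qquad d_i=\mu^{t_{i+1}}-\mu^{t_i},\qquad x_i=e_{i+1}-e_i.$$
The objective in (2) is $(1-\zeta)$-strongly convex, so
$$R(g_{i+1})-R(g_i)\ge\langle z+v^{t_i}-e_i,\ g_{i+1}-g_i\rangle-\frac\zeta2\|g_{i+1}-g_i\|^2.$$
Sum this around the cycle. The values of $R$ cancel, and so do the terms containing $z$. We also have
$$g_{i+1}-g_i=d_i+x_i,\qquad -\sum_i\langle e_i,x_i\rangle=\tfrac12\sum_i\|x_i\|^2,\qquad \sum_i\|d_i\|^2\le2\beta^2L.$$
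Finally, $\langle v^{t_i},x_i\rangle+(\frac12-\zeta)\|x_i\|^2\ge-1$. Using $\|d_i+x_i\|^2\le2\|d_i\|^2+2\|x_i\|^2$, we obtain
$$\sum_{i=0}^N\langle v^{t_i}-e_i,d_i\rangle\le N+1+2\zeta\beta^2L. \tag{9}$$

For $i<N$ we have $d_i=\beta\mathbf 1_{(t_{i+1},t_i]}$, so $\langle v^{t_i},d_i\rangle=\beta\sqrt h$. The interval $(t_{i+1},t_i]$ lies in the left side of $t_i$. It is covered by at most $2(t_i-t_{i+1})/h$ of its subintervals of length $h$. Hence
$$\langle e_i,d_i\rangle\le2\beta\varepsilon(t_i-t_{i+1})/\sqrt h.$$

For $i=N$ we have $d_N=-\beta\mathbf 1_{(t_N,t_0]}$, which is supported in the right side of $t_N$. Hence $\langle v^{t_N},d_N\rangle=0$. By Cauchy–Schwarz, $|\langle e_N,d_N\rangle|\le\beta\varepsilon L/\sqrt h$.

Thus (9) gives
$$N\beta\sqrt h-3\beta\varepsilon L/\sqrt h\le N+1+2\zeta\beta^2L.$$
Multiply by $\sqrt h/\beta$, which is at most $h/2$ because $h\ge h_0$. This yields $(N+1)h/2\le h+3\varepsilon L+2\zeta\beta\sqrt h\,L$ and proves (8).

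For a unit vector $v$ and a Borel set $A$, the Gaussian shift formula and Cauchy–Schwarz give
$$\mathbf P(Z\in A)=\mathbf E\big[\mathbf 1_A(Z+v)\exp(-\langle v,Z\rangle-\tfrac12)\big]\le\big(3\,\mathbf P(Z+v\in A)\big)^{1/2}.$$
Apply this to $A_t$ and $v^t$, and average over $t\in T$. By Jensen's inequality, the probability in (7) is at most $(3\,\mathbf E|S|/L)^{1/2}$, where $S$ is formed with $z=Z$. Now use (8). ∎

**Lemma S.2.** *Let $x$ be constant on disjoint intervals of lengths $l_1,\dots,l_N$, with Euclidean norms $\nu_1,\dots,\nu_N$ on them. For every interval $I$ of length $h$ in their union,*
$$h^{-1/2}\sum_{i\in I}|x_i|\le\sum_{r=1}^N\nu_r\min(h/l_r,\ l_r/h)^{1/2}.$$

*Proof.* On the $r$th interval $|x_i|=\nu_r/\sqrt{l_r}$, and $I$ meets this interval in at most $\min(h,l_r)$ points. ∎

### S.2. Proofs of the lower bounds in Section 2

*Proof of Theorem 2.1.* We prove the version with $g$. Put
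$$a=\lfloor\Lambda^{1/(2k+1)}\rfloor,\qquad \eta=1-\frac{\rho}{2k+2}>0,\qquad \delta'=18\delta/\eta,\qquad \varepsilon=3\sqrt{(k+1)\delta'}.$$
We use the $k+1$ scales $h_i=h_0a^{2i}$, $0\le i\le k$. They satisfy $L/h_i\ge a$.

Suppose that the event of the theorem occurs. Write $e=\hat\mu-\mu$ and $\tilde e=g-\mu$. Since $\Lambda^{1/(2k+1)}\le2a$, we have $\|e\|^2\le2\delta Ka$ and $\|\tilde e\|^2\le6\delta Ka$. The numbers
$$Q_j=a^{-1}\big(\|e\|_j^2+\|\tilde e\|_j^2\big)+\|e-\tilde e\|_j^2$$
therefore sum to at most $9\delta K$. So at most $\eta K/2$ of them exceed $\delta'$.

Every jump of $g$ inside a side is false. Hence at most $(1-\eta)K$ change-points have more than $k$ jumps of $g$ inside each of their two sides. It follows that at least $\eta K/2$ change-points have $Q_j\le\delta'$ and a side on which $\tilde e$ has at most $k+1$ constant pieces.

Fix such a side. Its longest piece has length at least $L/(k+1)$. There are at most $k$ other pieces, and the $k+1$ open intervals $(h_i/a,ah_i)$ are disjoint. So for some $i$, none of the other pieces has its length in $(h_i/a,ah_i)$. Lemma S.2 and Cauchy–Schwarz give
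$$\omega_j^\pm(\tilde e,h_i)\le\sqrt{\delta'a}\,\sqrt{(k+1)/a}+\sqrt{k\delta'a}\big/\sqrt a\le2\sqrt{(k+1)\delta'}.$$
Since $\|e-\tilde e\|_j\le\sqrt{\delta'}$, we get $\omega_j^\pm(e,h_i)\le\varepsilon$. Also $\|e\|_j^2\le\delta'a\le\varepsilon^2L/h_i$.

Thus at least $\eta K/2$ of the $2(k+1)K$ events in (7), indexed by change-point, side and scale, occur. By Lemma S.1 with $\zeta=0$ and Markov's inequality, this has probability at most
$$20(k+1)\eta^{-1}(\varepsilon+1/a)^{1/2}.$$
This is bounded by the right-hand side of (3). ∎

*Proof of Theorem 2.6(i).* For $\zeta>1/4$ the bound is trivial with $C\ge2$. Otherwise repeat the last proof with $\rho=1$ and $k=0$. The only scale is $h_0=1$, and Lemma S.1 adds $\zeta\Delta$ under the square root. ∎

*Proof of Corollary 2.2.* The set of location vectors is a countable union of cubes $\prod_j[s_j^0,s_j^0+w]$ for which all gaps of $0,s_1^0,\dots,s_K^0,1$ exceed $4w$. Fix such a cube and draw $s$ uniformly from it.

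Consider the jitter model with base change-points $\lfloor ns_j^0\rfloor$ and $L=\lceil nw\rceil+1$. For large $n$, the law of $\mu$ has density at most $(L/(nw))^K=1+o(1)$ with respect to this model. Moreover $K\Lambda\ge cn$. By Theorem 2.1 with $\rho=1$, the average over the cube of
$$\mathbf P\big(|J(\hat\mu)|=K,\ \|\hat\mu-\mu\|^2\le\delta K\Lambda\big)$$
has upper limit at most $C\delta^{1/4}$.

This probability tends to one at every $s$ where both consistency statements hold. By Fatou's lemma, such $s$ fill a fraction at most $C\delta^{1/4}$ of the cube. Let $\delta\to0$. ∎

*Proof of Theorem 2.3.* Use the scales $h_i=h_02^i$ with $0\le i\le\frac12\log_2\Lambda$. Let $M\ge\frac12\log_2\Lambda$ be their number, and note that $h_i/L\le\Lambda^{-1/2}$.

By Lemma S.1 and Markov's inequality, with probability at least $1-10(\varepsilon+\Lambda^{-1/2})^{1/2}$, at least half of the $KM$ pairs $(j,i)$ fail the event in (7) for the left side. In that case
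$$\frac{\varepsilon KM}{2}\le\sum_{j,i}\Big(\omega_j^-(e,h_i)+\|e\|_j\sqrt{h_i/L}\Big).$$

On all left sides together, $e$ has at most $K+F(\hat\mu)$ constant pieces. Call their norms $\nu_r$. Apply Lemma S.2 and sum the geometric series over $i$. The right-hand side is then at most
$$C\sum_r\nu_r+C\sum_j\|e\|_j\le C\sqrt{K+F(\hat\mu)}\ \|e\|.$$
Taking $\varepsilon$ to be a sufficiently large multiple of $\sqrt\delta$ proves the theorem. ∎

### S.3. Proofs of the upper bounds

*Proof of Lemma 3.1.* Let $(p,b,w)$ and $(p',b',w')$ be admissible. Since $\langle w',p'\rangle=0$, it suffices to show
$$\langle w,p'\rangle\le\langle b'-b,p'\rangle+\frac\zeta2\|p-p'\|^2. \tag{10}$$

Consider a centre $\tau'$ of the second configuration, with sign $s'$. Let $\gamma\ge\Delta/4$ be the absolute jump of $p'$ at $\tau'$. The absolute jumps of $p'$ at its satellites sum to at most $\gamma/4$.

Let $x$ be the distance from $\tau'$ to the nearest centre of the first configuration with sign $s'$, with $x=\infty$ if there is none. Call $\tau'$ *near* if $x<H$ and *far* otherwise. In the sums below, $\gamma$ and $x$ depend on $\tau'$. Recall that $\ell_k\le H\le L/8$.

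*Step 1: the bias.* Summation by parts gives
$$\langle b'-b,p'\rangle=\sum_{t=1}^{n-1}(B'-B)(t)\,(p'_{t+1}-p'_t).$$
At most one centre contributes to $B(t)$ for any $t$. Hence $s'(B'-B)(\tau')\ge\phi(x)$.

At a satellite $t$ of $\tau'$ we have $|(B'-B)(t)|\le2\phi(x)$. If $x\ge\ell_k$, this holds because $\phi(x)=D$ and $|B|,|B'|\le D$. If $x<\ell_k$, only the matched centre $\tau$ can contribute to $B(t)$, and concavity gives $|\phi(|t-\tau|)-\phi(|t-\tau'|)|\le\phi(x)$.

So the cluster of $\tau'$ contributes at least $\gamma\phi(x)/2\ge0$. By (4),
$$\langle b'-b,p'\rangle\ge2\kappa\sum_{\text{near}}\gamma\sqrt x. \tag{11}$$

*Step 2: the distance.* For $1\le r\le\min(x,H)$, consider the positions $i=\tau'+1-r$ and $i'=\tau'+r$. All jumps between them lie at distance less than $\min(x,H)$ from $\tau'$. Those of $p$ belong to at most one cluster and include no centre of sign $s'$. Hence
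$$s'(p_{i'}-p_i)\le\gamma/4,\qquad s'(p'_{i'}-p'_i)\ge3\gamma/4.$$
These two positions contribute at least $\gamma^2/8$ to $\|p-p'\|^2$. The pairs for different $r$ and $\tau'$ are disjoint, so
$$\|p-p'\|^2\ge\frac18\sum_{\tau'}\gamma^2\min(x,H). \tag{12}$$

*Step 3: noise at near centres.* Obtain $p''$ from $p'$ by translating the jumps of each near cluster onto the matched cluster of the first configuration. Moving one jump changes the vector by the size of that jump on an interval of length $x$. Different clusters affect disjoint sets of positions. Therefore
$$|\langle w,p'-p''\rangle|\le\frac54\kappa\sum_{\text{near}}\gamma\sqrt x,\qquad \|p'-p''\|^2\le\frac{25}{16}\sum_{\text{near}}\gamma^2x. \tag{13}$$
Together with (12), the second bound gives $\|p''-p\|\le5\|p-p'\|$.

*Step 4: noise at far centres.* Let $N$ be the number of far centres. By (12), $N\le128\|p-p'\|^2/(\Delta^2H)$.

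We have $\langle w,p''\rangle=\langle w,p''-p\rangle$. The vector $p''-p$ has at most $(2k+1)N$ jumps in the interiors of cells of the first configuration. Cells with no such jump contribute zero to the inner product. The remaining cells split into at most $2(2k+1)N$ intervals on which $p''-p$ is constant. By the bound on interval sums of $w$ and Cauchy–Schwarz,
$$\langle w,p''\rangle\le\kappa\sqrt{2(2k+1)N}\,\|p''-p\|\le\frac{80\kappa\sqrt{2k+1}}{\Delta\sqrt H}\|p-p'\|^2=\frac\zeta2\|p-p'\|^2.$$

Combining this with (11) and (13) proves (10). ∎

*Proof of Theorem 2.4.* Take the configuration given by the change-points of $\mu$ and the signs of its jumps. Let $P$ be the orthogonal projection onto the vectors that are constant on its cells. Put
$$w=Z-PZ,\qquad p=(\mu+PZ-b)/(1+\zeta),$$
so that $Y=(1+\zeta)p+b+w$.

The sums of $w$ and of $PZ$ over an interval $I$ are centred normal with variance at most $|I|$. By a union bound, all of them are at most $\kappa\sqrt{|I|}$ in absolute value, except with probability at most $n(n+1)\exp(-\kappa^2/2)\le2/n$. We work on this event. Then $|(PZ)_i|\le\kappa/\sqrt l$ on a cell of length $l$.

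The $j$th cell on either side of a centre has length $\ell_j-\ell_{j-1}\ge a^{2j-2}$, for $1\le j\le k$. On it we have
$$|(PZ)_i|\le\kappa a^{1-j},\qquad |b_i|\le8\kappa a^{1-j}.$$
On all other cells $|(PZ)_i|\le\kappa$ and $b_i=0$.

At the satellites of one centre, the absolute jumps of $PZ$ therefore sum to at most $10\kappa$. Those of $b$ sum to $8\kappa\sum_{j=1}^ka^{1-j}\le16\kappa$. The total is at most $26\kappa\le\Delta/16$. At a centre,
$$s_\tau(p_{\tau+1}-p_\tau)\ge(\Delta-18\kappa)/2\ge\Delta/4.$$
Hence $(p,b,w)$ is admissible, and Lemma 3.1 gives $\hat\mu=p$. This proves the two statements about jumps.

Finally, $K+1\le n/L$ and
$$\|PZ\|^2\le(2k+1)(K+1)\kappa^2,\qquad \|b\|^2\le128\,Kk\kappa^2a,\qquad \|\zeta\mu\|^2\le\zeta^2nA^2.$$
The error bound follows from $\|p-\mu\|\le\|PZ\|+\|b\|+\|\zeta\mu\|$. ∎

*Proof of Corollary 2.5.* For the upper bound, apply Theorem 2.4 with $a=\lfloor L^{1/(2k+1)}\rfloor$. Its conditions hold once $L\ge8^{2k+1}$.

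For the lower bound, let $\mu^0$ alternate between $0$ and $\Delta$, with $K=\lfloor n/(3L)\rfloor-1\ge n/(9L)$ change-points and segments of length at least $3L$. All jittered signals lie in $\mathcal S(L,\Delta,A)$, and $\Lambda=L$. Choose $\delta$ and $L_\rho$ so that the right-hand side of (3) is less than $1/2$. ∎

*Proof of Theorem 2.6(ii).* Use the penalty $R_0$ from (5) with $k=0$, so that $b=0$. On the event in the proof of Theorem 2.4, the triple $(p,0,w)$ with $p=PY$ and $w=Y-PY$ is admissible. By (5),
$$\tfrac12\|Y-g\|^2+R_0(g)\ge\tfrac12\|w\|^2+\tfrac{1-\zeta}2\|g-p\|^2\qquad\text{for all }g.$$
By Lemma 3.1 equality holds at $g=p$. Hence $\hat\mu=PY$. ∎

### S.4. Proof of Theorem 4.1

Let $\vartheta^t$ be the signal with change-point $t$, and let $z_i=Y_i-\psi'(\vartheta_i)$. All constants and all $o(1)$ terms below are independent of $R$.

*Step 1: deterministic competitors.* Define
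$$G_t=\big\{g\in\Theta_0^n:\ (|J(g)|+2)\,\|g-\vartheta^t\|^2\le n^{1/5}\big\}.$$
This set is nonempty, and it is compact because $|J(\cdot)|$ is lower semicontinuous. Let $g^t$ minimize $R$ on $G_t$.

We shall take $c\le1/10$. If $g$ violates (6), then with $y=\|g-\vartheta\|/\sqrt N$,
$$\sqrt N\,\|g-\vartheta\|=Ny\le(1+y)^N<n^{1/10}.$$
So it suffices to prove (6) for points of the path that lie in $G_\tau$.

*Step 2: competitors at many scales.* Consider the levels $j$ with $n^{1/2}\le4^j\le n^{3/4}$. Their number $M$ is of order $\log n$. Cut $\{1,\dots,n-1\}$ into consecutive blocks of the largest of these lengths, and subdivide the blocks repeatedly into quarters. The leftover positions contain $\tau$ with probability $o(1)$, and we ignore them.

Let $t_j$ be the first minimizer of $t\mapsto R(g^t)$ on the block of length $4^j$ that contains $\tau$. Call level $j$ *separated* if the quarters of this block that contain $\tau$ and $t_j$ are neither equal nor adjacent. In that case
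$$4^{j-1}\le h_j:=|\tau-t_j|\le4^j.$$
Reveal the blocks containing $\tau$ from coarse to fine. Each level is separated with conditional probability at least $1/4$. So with probability $1-o(1)$, at least $M/5$ levels are separated.

*Step 3: the noise favours many competitors.* Condition on $\tau$. For a separated level put
$$d^j=\vartheta^{t_j}-\vartheta^\tau,\qquad X_j=\langle z,d^j\rangle/\|d^j\|.$$
Up to sign, $X_j$ is $h_j^{-1/2}$ times a sum of $h_j$ independent, identically distributed centred variables. Their law is one of two fixed nondegenerate laws.

Let $\chi(x)=\min\{1,(x-2)_+\}$. By the central limit theorem, $\mathbf E\chi(X_j)\ge c_1>0$ for large $n$. For $i<j$, deleting from $X_j$ the summands it shares with $X_i$ makes it independent of $X_i$. This changes $X_j$ by at most $(Vh_i/h_j)^{1/2}$ in $L^1$. Hence
$$|\operatorname{Cov}(\chi(X_i),\chi(X_j))|\le C2^{i-j}.$$
The sum of $\chi(X_j)$ over the separated levels therefore has variance $O(M)$. By Chebyshev's inequality and Step 2, with probability $1-o(1)$ at least $c_1M/10$ separated levels have $X_j>2$.

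The $z_i$ have exponential moments. By Bernstein's inequality and a union bound, with probability $1-o(1)$ we also have
$$\Big|\sum_{i\in I}z_i\Big|\le C\sqrt{|I|}\,\log n\qquad\text{for all intervals }I. \tag{14}$$
We work on the intersection of these two events.

*Step 4: every point of the path has an error at those scales.* Let $g\in G_\tau$ lie on the path, and let $j$ be separated with $X_j>2$. By construction,
$$R(g^{t_j})\le R(g^\tau)\le R(g).$$
Put $e=g-\vartheta^\tau$, $e'=g^{t_j}-\vartheta^{t_j}$ and $\tilde e_i=\psi'(g_i)-\psi'(\vartheta_i)$, so that $|\tilde e_i|\le V|e_i|$. The point $g$ maximizes the likelihood over a convex set that contains $g^{t_j}$. The first-order condition reads
$$\langle z-\tilde e,\ d^j+e'-e\rangle\le0.$$

The vector $e$ has at most $|J(g)|+2$ constant pieces, and $e'$ has at most $|J(g^{t_j})|+2$. By (14), Cauchy–Schwarz and the definition of $G_t$,
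$$|\langle z,e'-e\rangle|\le Cn^{1/10}\log n,\qquad |\langle\tilde e,e'-e\rangle|\le2Vn^{1/5}.$$
Both terms are $o(\|d^j\|)$, because $\|d^j\|\ge|\theta_1-\theta_0|\,n^{1/4}/2$. For large $n$ we conclude that $\langle\tilde e,d^j\rangle/\|d^j\|\ge X_j-1>1$. If $I_j$ denotes the support of $d^j$, this gives
$$Vh_j^{-1/2}\sum_{i\in I_j}|e_i|\ge1.$$

*Step 5: counting.* Let $l_r$ and $\nu_r$ be the lengths and norms of the at most $N$ constant pieces of $e$. By Lemma S.2, each level from Step 4 satisfies
$$\sum_r\min\big\{1,\ 2V\nu_r2^{-|j-\log_4l_r|}\big\}\ge1.$$
For all $y\ge0$ and real $x$ we have $\sum_{j\in\mathbb Z}\min\{1,y2^{-|j-x|}\}\le C\log(1+y)$. Summing over the levels, and then using Jensen's inequality and Cauchy–Schwarz, we obtain
$$\frac{c_1M}{10}\le C\sum_r\log(1+\nu_r)\le CN\log\Big(1+\frac{\|e\|}{\sqrt N}\Big).$$
Since $M$ is of order $\log n$, this is (6). ∎
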